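# Strong pseudomonotonicity and logarithmic stability of individual solutions to parametric vector equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz families of convex, strongly pseudomonotone vector equilibrium problems with finitely many criteria, posed on bounded convex subsets of a Hilbert space. Their solution sets are Hölder of order 1/2 in the parameter. We show that individual solutions can be far less stable. For every $\gamma>0$ there is a finite-dimensional problem with two criteria and two parameters in which some solution lies on no local selection that is Hölder of order $\gamma$. On the other hand, with two criteria the solution sets are always arcs or points, and they admit a joint parametrization with modulus of continuity $O(1/\log(1/h))$. This rate is optimal among estimates that are uniform in the dimension and in the joint Lipschitz constant of the data, which enters only through $h$. For any finite number of criteria and one real parameter, every solution lies on a selection with modulus $O((\log(1/h))^{-1/4})$.

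## Introduction

Let $X$ be a real Hilbert space, let $U$ be a normed space, and let $\mathbb R^m$, $m\ge2$, be ordered by $\mathcal K=\mathbb R^m_+$. For $u\in U$ let $C(u)\subset X$ be nonempty, closed, bounded and convex, and let $F(u,\cdot,\cdot):C(u)\times C(u)\to\mathbb R^m$ be a bifunction. The parametric weak vector equilibrium problem is

$$(WVEP)_u\qquad\text{find } x\in C(u)\text{ such that } F(u,x,y)\notin-\operatorname{int}\mathcal K\ \text{ for all } y\in C(u).$$

We denote its solution set by $S(u)$. A *selection* of $S$ is a mapping $u\mapsto x(u)\in S(u)$.

For scalar problems, strong monotonicity or pseudomonotonicity yields a unique solution, which is Hölder in the parameter [4, 15]. For strongly monotone vector variational inequalities, Lee, Kim, Lee and Yen [10] obtained Hölder estimates by linear scalarization. Each vector of weights gives one Hölder selection, and these selections cover the solution sets. See [11] for scalarization of vector equilibria, and [7] for parametrizations of Pareto sets of strongly convex problems. Sensitivity of efficient solution mappings under further regularity assumptions is studied in [2].

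Pseudomonotonicity does not survive the formation of weighted sums. Bednarczuk [3] avoided scalarization by introducing a vector form of strong pseudomonotonicity that allows many solutions. For Lipschitz data with a domination property, she proved that $S$ is Hölder of order 1/2 in the Hausdorff distance.

That estimate compares two sets. It does not say whether a given solution can be followed as the parameter varies, or at what rate. We study this question for bifunctions that are convex in the last variable. Without convexity there may be no continuous selection at all (Remark 1.3). Under convexity, Lipschitz continuity and strong pseudomonotonicity we prove the following.

- No positive Hölder exponent is valid for individual solutions of all such problems. This happens already for two criteria, two parameters and a fixed finite-dimensional feasible set (Corollary 4.2).
- For two criteria and any parameter space, the solution sets are arcs or points, and they are covered by selections with a common modulus of order $1/\log(1/h)$ (Theorem 3.1). This uniform estimate is optimal up to a constant factor (Corollary 4.2).
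- For any number of criteria and one real parameter, every solution lies on a selection with modulus of order $(\log(1/h))^{-1/4}$ (Theorem 2.1).

Section 1 contains the assumptions and basic properties of solution sets. Section 2 treats one parameter, and Section 3 treats two criteria. The counterexamples are constructed in Section 4.

## 1. Strong pseudomonotonicity and solution sets

We use the following conditions, where $\alpha,L>0$ and $M\ge1$.

- **(i)** $F(u,x,x)=0$, and each $F_i(u,x,\cdot)$ is convex and $L$-Lipschitz on $C(u)$.
- **(ii)** Each $F_i$ is $M$-Lipschitz in $(u,x,y)$ for the sum of the norms, and $C$ is $M$-Lipschitz for the Hausdorff distance $d_H$.
- **(iii)** For all $u\in U$ and $x,y\in C(u)$,
$$\max_iF_i(u,x,y)\ge0\ \Longrightarrow\ \min_iF_i(u,y,x)\le-\alpha\|x-y\|^2 .$$

Condition (iii) is the uniform strong pseudomonotonicity of [3], written for the maximum norm of $\mathbb R^m$.

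Multiplying $x$ by $\alpha/L$ and $F$ by $\alpha/L^2$ gives $\alpha=L=1$, and changes $M$ by a factor depending only on $\alpha$ and $L$. **In the propositions, lemmas and proofs of Sections 1–3 we assume (i)–(iii) with $\alpha=L=1$.** We omit $u$ when it is fixed. The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

By (iii),
$$\min_iF_i(z,a)\le-\|z-a\|^2\qquad(a\in S,\ z\in C).\tag{1}$$
With (i), this gives $\|z-a\|\le1$. Hence points of $S(u)$ and $S(u')$ are at most $1+M\|u-u'\|$ apart, and the moduli in Theorems 2.1 and 3.1 need proof only for small $h$.

We use Browder's continuation theorem in its set-valued form [5, 12]. Let $Q$ be a nonempty compact convex subset of a Euclidean space, and let $\Phi:[0,1]\times Q\rightrightarrows Q$ have closed graph and nonempty convex values. Then $\{(t,q):q\in\Phi(t,q)\}$ contains a connected set meeting both $\{0\}\times Q$ and $\{1\}\times Q$.

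An *$\varepsilon$-chain* is a finite sequence whose consecutive terms are at most $\varepsilon$ apart.

**Proposition 1.1.**

- **(a)** *For each $z\in C$ there is $x\in S$ with $F(x,z)\in\mathcal K$.*
- **(b)** *For each integer $k\ge1$, the set $S$ is covered by $m^{k-1}$ closed balls of radius $k^{-1/2}$.*
- **(c)** *For $a,b\in S$ and $\varepsilon>0$ there is an $\varepsilon$-chain in $S$ from $a$ to $b$ that stays within $\|a-b\|^{1/2}+\varepsilon$ of $a$.*

*In particular, $S$ is nonempty, compact and connected.*

*Proof.* Direct the polytopes $P\subset C$ by inclusion, and let $S_P$ be the solution set of the problem restricted to $P$. Choose $x_P\in S_P$ along a cofinal family, and pass to a subnet with weak limit $x\in C$. Eventually $x\in P$, and then
$$\|x-x_P\|^2\le-\min_iF_i(x,x_P).$$
The functions $F_i(x,\cdot)$ are weakly lower semicontinuous and vanish at $x$. Thus $x_P\to x$ in norm, and $x\in S$ by continuity of $F$. It follows that $S_P$ lies in any prescribed neighbourhood of $S$ for all large $P$.

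Let $a,b\in P$, let $z_t=(1-t)a+tb$, and let $\Lambda$ be the unit simplex of $\mathbb R^m$. Apply the continuation theorem on $P\times\Lambda$ to
$$\Phi(t,x,\lambda)=\operatorname*{argmin}_{y\in P}\lambda\cdot F(x,y)\ \times\ \operatorname*{argmin}_{\nu\in\Lambda}\nu\cdot F(x,z_t).$$
At a fixed point, $\lambda\cdot F(x,\cdot)\ge0$ on $P$. Hence $x\in S_P$ and $\min_iF_i(x,z_t)=\lambda\cdot F(x,z_t)\ge0$. Taking $a=b=z$ and passing to the limit proves (a).

If $a,b\in S$, then (1) and (i) give, at each fixed point,
$$\|x-a\|^2\le t\|a-b\|,\qquad\|x-b\|^2\le(1-t)\|a-b\|.$$
So a connected subset of $S_P$ contains $a$ and $b$ and stays within $\|a-b\|^{1/2}$ of $a$. For large $P$, take an $\varepsilon/3$-chain from $a$ to $b$ in this subset, and move its inner terms into $S$ by at most $\varepsilon/3$. This proves (c).

For (b), fix subgradients $g_i(z)$ of $F_i(z,\cdot)$ at $z$ with $\|g_i(z)\|\le1$. Fix $z_1\in C$ and consider the subgradient iterations
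$$z_{k+1}=\operatorname{proj}_C\Big(z_k-\frac{g_{i_k}(z_k)}{k+1}\Big).$$
Given $a\in S$, by (1) we can choose $i_k$ so that $\langle g_{i_k}(z_k),z_k-a\rangle\ge\|z_k-a\|^2$. Then
$$\|z_{k+1}-a\|^2\le\frac{k-1}{k+1}\|z_k-a\|^2+\frac1{(k+1)^2},$$
and induction gives $\|z_k-a\|^2\le1/k$. There are at most $m^{k-1}$ possible points $z_k$, which proves (b).

Finally, $S$ is closed, so it is compact by (b) and connected by (c). □

Part (a) is the domination property assumed in [3]. The next statement is therefore a case of [3, Theorem 3.1], written for weak solutions. We repeat the argument to record the constant.

**Proposition 1.2.** *If $\delta=\|u-u'\|\le1$, then $d_H(S(u),S(u'))\le3M\sqrt\delta$.*

*Proof.* Let $x\in S(u)$. Choose $z\in C(u')$ within $M\delta$ of $x$, then $x'\in S(u')$ with $F(u',x',z)\in\mathcal K$, and then $y\in C(u)$ within $M\delta$ of $x'$. By (1) and (ii),
$$\|x-y\|^2\le-\min_iF_i(u,y,x)\le3M^2\delta.$$
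Hence $\|x-x'\|\le3M\sqrt\delta$. □

**Remark 1.3.** Without convexity, every set-valued mapping of the following kind is a solution mapping. Let $C$ be the closed unit ball, and let $G(u)\subset C$ be nonempty and closed, with $d_H(G(u),G(u'))\le\|u-u'\|^{1/2}$. The function
$$g(u,x)=6\inf_v\{\operatorname{dist}(x,G(v))^2+\|u-v\|\}$$
is Lipschitz, vanishes on $G(u)$, and is at least $3\operatorname{dist}(x,G(u))^2$. Put
$$F(u,x,y)=(g(u,y)-g(u,x))(1,1)+\|x-y\|^2(1,-2).$$
Then (ii) and (iii) hold, and $G(u)\subset S(u)$. For $x\notin G(u)$ choose $y\in G(u)$ with $2\|x-y\|^2\le g(u,x)$. Then $F(u,x,y)\in-\operatorname{int}\mathcal K$ and $F(u,y,x)\in\mathcal K$. Thus $S=G$ and the domination property holds. A small multiple of the two-valued complex square root shows that continuous selections can fail to exist near a point.

## 2. Stability with respect to one parameter

**Theorem 2.1.** *Suppose that $U=\mathbb R$ and that (i)–(iii) hold. For every $u_0\in\mathbb R$ and $x_0\in S(u_0)$ there is a selection $x$ of $S$ with $x(u_0)=x_0$ and*
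$$\|x(u)-x(u')\|\le c\Big(\frac{\log m}{\log(2/h)}\Big)^{1/4}\quad\text{whenever } M^2|u-u'|\le h\le1 .$$
*The constant $c$ depends only on $\alpha$ and $L$.*

*Proof.* By Proposition 1.1(b), a subset of $S(u)$ with pairwise distances greater than $\varepsilon$ has at most $m^{4/\varepsilon^2}$ points. If an $\varepsilon$-chain cannot be shortened by deleting inner terms, its even-numbered terms form such a subset. So the chain in Proposition 1.1(c) can be taken with at most $2m^{4/\varepsilon^2}$ terms.

For $j\ge0$ put
$$\varepsilon_j=4^{-j},\qquad n_j=2m^{576\cdot16^j},\qquad\delta_0=(36M)^{-2},\qquad\delta_{j+1}=\delta_j/n_j .$$
By Proposition 1.2, $d_H(S(u),S(u'))\le\varepsilon_j/12$ when $|u-u'|\le\delta_j$. We define $x$ successively on the grids $u_0+\delta_j\mathbb Z$, so that neighbouring values on the $j$-th grid are at most $\varepsilon_j$ apart. For $j=0$ we proceed outwards from $x_0$.

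Suppose that $a=x(u)$ and $a'=x(u+\delta_j)$ have been chosen. Take $b\in S(u)$ within $\varepsilon_j/12$ of $a'$. Take an $\varepsilon_j/12$-chain $a=y_0,\dots,y_{n_j}=b$ in $S(u)$ as above, repeating terms if necessary. For $0<i<n_j$ choose $x(u+i\delta_{j+1})\in S(u+i\delta_{j+1})$ within $\varepsilon_j/12$ of $y_i$. Neighbouring values on the new grid are at most $\varepsilon_{j+1}$ apart, and all new values lie within $2\sqrt{\varepsilon_j}=2^{1-j}$ of $a$.

Summing over the later refinements, we get $\|x(u)-x(u')\|\lesssim2^{-j}$ for all grid points with $|u-u'|\le\delta_j$. The graph of $S$ is closed, so $x$ extends by continuity to a selection on $\mathbb R$. The estimate follows from $\log(1/(M^2\delta_j))\lesssim16^j\log m$. □

## 3. Special case: two criteria

In this section $m=2$ and $U$ is arbitrary.

**Theorem 3.1.** *Suppose that $m=2$ and that (i)–(iii) hold. There is a mapping $x:U\times[0,1]\to X$ with the following properties.*

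- **(a)** *For each $u$, the mapping $x(u,\cdot)$ has image $S(u)$, and it is a homeomorphism unless $S(u)$ is a point.*
- **(b)** *With a constant $c$ depending only on $\alpha$ and $L$,*
$$\|x(u,p)-x(u',p')\|\le\frac c{\log(2/h)}\quad\text{whenever } M^4\|u-u'\|+|p-p'|\le h\le1 .$$

We first order the solutions. Then we bound the length of ordered chains, and finally we construct a stable substitute for arc length.

For distinct $x,y\in S$, one coordinate of $F(x,y)$ is nonnegative, and by (1) the other is at most $-\|x-y\|^2$. Write $x\prec y$ if $F_1(y,x)<0$.

**Lemma 3.2.** *The relation $\prec$ is a strict linear order on $S$, and*
$$x\prec y\ \Longrightarrow\ F_1(y,x)\le-\|x-y\|^2\ \text{ and }\ F_2(x,y)\le-\|x-y\|^2.\tag{2}$$

*Proof.* Let $x\ne y$ be solutions, and let $z$ lie in the open segment between them. By (1), each of $F(z,x)$ and $F(z,y)$ has a negative coordinate. By convexity and $F(z,z)=0$, they cannot be negative in the same coordinate. So each has exactly one negative coordinate, with indices $i$ and $3-i$ respectively. By continuity, $i$ is constant on the segment.

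Letting $z$ tend to the endpoints in (1), we find that $F_i(y,x)$ and $F_{3-i}(x,y)$ are at most $-\|x-y\|^2$. This proves (2), and shows that exactly one of $x\prec y$ and $y\prec x$ holds.

Transitivity follows by a classical connectedness argument (cf. [6]). The relation $\prec$ is open, so $\preceq$ is closed. If $x\prec y$, then
$$\{z\in S:y\prec z,\ z\prec x\}=\{z\in S:y\preceq z,\ z\preceq x\}.$$
This set is open and closed in $S$ and omits $x$. Hence it is empty. □

The next lemma uses the logarithmic growth of triangular truncation (cf. [9]). We recall the classical bounds, valid for all $n$,
$$\Big|\sum_{k=1}^n\frac{\sin k\tau}k\Big|\le2\quad(\tau\in\mathbb R),\qquad\sum_{k=1}^n\frac{\sin k\tau}k\ge0\quad(0\le\tau\le\pi).\tag{3}$$
The second is the Fejér–Jackson inequality.

**Lemma 3.3.** *Let $0<r\le1$. An increasing sequence in $S$ whose consecutive terms are at least $r$ apart has at most $e^{256/r}$ terms.*

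*Proof.* We begin with an auxiliary estimate. Let $x_1\prec\dots\prec x_N$ have diameter at most $D$. Suppose that for each $k\ge2$ there is $y_k\in S$ with $x_{k-1}\prec y_k\preceq x_k$ and $\|y_k-x_i\|\ge\rho$ for all $i<k$. We claim that
$$N\le3\exp(7D/\rho^2).\tag{4}$$

By (2), $F_1(y_k,\cdot)\le-\rho^2$ on $\operatorname{conv}\{x_i:i<k\}$. At every point of $\operatorname{conv}\{x_i:i\ge k\}$ other than $y_k$ we have $F_2(y_k,\cdot)<0$. Since $y_k\in S$, it follows that $F_1(y_k,\cdot)\ge0$ on this second hull. By (i), the two hulls are at least $\rho^2$ apart.

We may assume that $n=\lfloor N/3\rfloor\ge1$. For $n<k\le2n$ put
$$v_k=\sum_{j=1}^n\frac{x_{k+j}-x_{k-j}}j .$$
The separation of the hulls gives $\|v_k\|\ge\rho^2\log(n+1)$. By (3) and Parseval's identity, the convolution defining $v_k$ has norm at most 4 on $\ell_2(\mathbb Z;X)$. Therefore
$$n\rho^4\log^2(n+1)\le16\sum_{i\le3n}\|x_i-x_1\|^2\le48nD^2,$$
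which proves (4).

Let $P(r)$ be the largest size of a subset of $S$ with pairwise distances at least $r$. The set $S$ is covered by $P(2r)$ balls of radius $2r$. In each of them apply (4) with $y_k=x_k$, $\rho=r$ and $D=4r$. This gives $P(r)\le e^{30/r}P(2r)$ for $r\le1$. Since $P(r)=1$ for $r>1$, we obtain $P(r)\le e^{60/r}$.

Now take a sequence as in the statement, and cover $S$ by $P(r/4)$ balls of radius $r/4$. Consider the terms that lie in one ball. The successor of such a term in the original sequence is at least $r/2$ away from every point of that ball. So (4) applies with $D=\rho=r/2$. The total number of terms is at most $3e^{14/r}e^{240/r}\le e^{256/r}$. □

*Proof of Theorem 3.1.* We use a variant of Morse's $\mu$-length [13]. For $x\in S(u)$ and $t>0$, let $n(t,u,x)$ be the largest $k\ge0$ for which there is a sequence $x_0\prec\dots\prec x_k\preceq x$ in $S(u)$ with all steps at least $t$. It is nonincreasing in $t$ and vanishes for $t>1$. Put
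$$\mu(u,x)=\int_0^1\frac{n(t,u,x)}{1+n(t,u,x)}\,dt .$$

Let $x\prec y$ and $r=\|x-y\|$. For $t\le r/2$, a sequence counted by $n(t,u,x)$ can be extended by one of the points $x,y$. Hence $n(t,u,y)\ge n(t,u,x)+1$. Integrating over $[r/4,r/2]$ and using Lemma 3.3, we get
$$\mu(u,y)-\mu(u,x)\ge\frac r4e^{-2048/r}\ge e^{-2052/r}.\tag{5}$$

Next let $x\in S(u)$, $x'\in S(u')$ and $0<\eta\le1$ satisfy $\|x-x'\|\le\eta$ and $3M\|u-u'\|^{1/2}\le\eta$. We claim that
$$|\mu(u,x)-\mu(u',x')|\le4\sqrt{M\eta}.\tag{6}$$
By Proposition 1.2 there is a mapping $y\mapsto y'$ from $S(u)$ to $S(u')$ that moves points by at most $\eta$ and sends $x$ to $x'$. Put $t_0=2\sqrt{M\eta}\ge2\eta$. If $y\prec z$ and $\|y-z\|\ge t_0$, then (2) and (ii) give
$$F_1(u',z',y')\le-4M\eta+3M\eta<0,$$
so $y'\prec z'$.

Take a sequence counted by $n(t,u,x)$, where $t>2t_0$. If its last term is within $t_0$ of $x$, replace that term by $x$. The image of the resulting sequence is increasing, ends at or before $x'$, and has steps at least $t-2t_0$. Thus $n(t-2t_0,u',x')\ge n(t,u,x)$. Integration and symmetry give (6).

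By (5) and (6), $\mu(u,\cdot)$ is continuous and strictly increasing on the compact connected set $S(u)$. Its minimizer is the least point of $S(u)$, where it vanishes. So it is a homeomorphism onto an interval $[0,\bar\mu(u)]\subset[0,1]$. Define $x(u,p)$ by
$$\mu(u,x(u,p))=p\,\bar\mu(u).$$
This gives (a).

For (b), let $h$ be small and put $\eta=3\sqrt h/M$. Choose $y\in S(u')$ within $\eta$ of $x(u,p)$. By (6) and Proposition 1.2, both $|\mu(u',y)-p\bar\mu(u)|$ and $|\bar\mu(u)-\bar\mu(u')|$ are at most $7h^{1/4}$. Hence
$$|\mu(u',y)-\mu(u',x(u',p'))|\le15h^{1/4}.$$
By (5), $\|y-x(u',p')\|\lesssim1/\log(1/h)$, and (b) follows. □

## 4. Failure of Hölder estimates

We identify $\mathbb R^2$ with $\mathbb C$. The closed unit ball of a Euclidean space $E$ is denoted by $B_E$, and points of $\mathbb R\times E$ are written $x=(t,z)$.

**Theorem 4.1.** *There are absolute constants $\alpha,L,c>0$ with the following property. Let $N$ be a sufficiently large integer, and put $H=\log10/\log N$. There is a problem with*
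$$m=2,\qquad U=\mathbb C,\qquad C(u)=C=[-1,1]\times B_E,\qquad\dim E<\infty,$$
*that satisfies (i)–(iii) with $M\lesssim(\log N)^2$ and has $0\in S(0)$. Moreover, for each $\delta\in\{1,\frac12,\frac14,\dots\}$ the following hold on the circle $\Gamma_\delta=\{|u|=3\delta/4\}$.*

- **(a)** *Each $S(u)$ has Hausdorff dimension at least $1/H$ and contains a point of norm at most $1/2$.*
- **(b)** *Let $x$ be a continuous selection of $S$ on $\Gamma_\delta$ that takes some value of norm at most $1/2$. Then for every $h\in(0,1]$ there are $u,u'\in\Gamma_\delta$ with*
$$|u-u'|\le\delta h,\qquad\|x(u)-x(u')\|\ge c\,\delta Hh^H .$$

On $\Gamma_\delta$, the middle part of $S(u)$ will be a rough periodic curve. It is translated by one period as $u$ goes around the circle. A selection has to return to its starting point, so it must slide along this curve.

Put $\ell=\log N$. A complex Euclidean space is regarded as a real one, with the skew form $\omega(v,v')=\langle iv,v'\rangle$. The curve constructed next is related to the vertical curves of the Heisenberg group studied by Kozhevnikov [8]. The reuse of coordinates at distant scales follows Assouad [1].

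**Lemma 4.3 (the curve).** *For large $N$ there are a finite-dimensional complex Euclidean space $E$ and continuous $2\pi$-periodic functions $w:\mathbb R\to E$ and $q:\mathbb R\to\mathbb R$ with the following properties. Put*
$$\Omega(s,s')=\omega(w(s),w(s'))-q(s')+q(s).$$
*Then $\|w\|\le3\sqrt\ell$, $|q|\le1$ and $|\Omega|\le3$. For $0<\tau=s'-s\le1$,*
$$\tfrac12\sqrt\ell\,\tau^H\le\|w(s')-w(s)\|\lesssim\sqrt\ell\,\tau^H,\qquad\Omega(s,s')\ge\tfrac12\tau^{2H}.\tag{7}$$

*Proof.* Let $\zeta(s)=(k^{-1/2}e^{iks})_{1\le k\le N^2}$. Then $\|\zeta\|\le2\sqrt\ell$, the mapping $\zeta$ is $N^2$-Lipschitz, and
$$\omega(\zeta(s),\zeta(s+\tau))=\kappa(\tau):=\sum_{k\le N^2}\frac{\sin k\tau}k .$$
For $1/N\le\tau\le1$ and large $N$, summation by parts gives
$$\kappa(\tau)\ge\frac{\pi-\tau}2-\frac\pi{N^2\tau}\ge1,\qquad\|\zeta(s+\tau)-\zeta(s)\|^2\ge\sum_{N<k\le N^2}\frac{2-2\cos k\tau}k\ge\ell.\tag{8}$$

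Let $E$ be the orthogonal sum of $N$ copies of $\mathbb C^{N^2}$. For $j\ge0$ let $A_j(s)$ be the vector $10^{-j}\zeta(N^js)$, placed in the copy numbered $j$ modulo $N$. Put
$$w=\sum_jA_j,\qquad q=\sum_{j<k}\omega(A_j,A_k).$$
Writing $\Delta A_j=A_j(s')-A_j(s)$ and expanding, we obtain
$$\Omega(s,s')=\sum_j100^{-j}\kappa(N^j\tau)-\sum_{j<k}\omega\big(\Delta A_j,\,A_k(s)+A_k(s')\big).\tag{9}$$
In both double sums only pairs with $k\ge j+N$ contribute. Together with (3), this gives the bounds on $w$, $q$ and $\Omega$ for large $N$.

For $0<\tau\le1$ choose $n\ge0$ with $N^{-n-1}<\tau\le N^{-n}$. Then $10^{-n-1}<\tau^H\le10^{-n}$, and
$$\|\Delta A_j\|\le10^{-j}\min\{4\sqrt\ell,\,N^{2+j-n}\}.$$
Consequently
$$\sum_j\|\Delta A_j\|\lesssim\sqrt\ell\,10^{-n},\qquad\sum_j10^{-j}\|\Delta A_j\|\lesssim\sqrt\ell\,100^{-n}.$$
The first of these estimates gives the upper bound in (7).

By (8), $\|\Delta A_n\|\ge\sqrt\ell\,10^{-n}$. The other terms in the same copy have $|j-n|\ge N$, and for large $N$ their total norm is at most $\frac12\sqrt\ell\,10^{-n}$. This gives the lower bound on $\|w(s')-w(s)\|$.

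In the first sum of (9), the terms with $j<n$ are nonnegative by (3). By (3) and (8), that sum is at least $(1-\frac2{99})100^{-n}$. The second sum is $O(10^{-N}\ell\,100^{-n})$. This proves the last inequality in (7). □

We now extend prescribed normals along a curve to a strongly pseudomonotone field. Fix $0<\beta\le1$ and $0<\rho\le1/16$. Call a continuous curve $s\mapsto(t_s,z_s,b_s)\in\mathbb R\times B_E\times3B_E$ *admissible* if $t_s\to\pm\infty$ as $s\to\pm\infty$ and
$$t_{s'}-t_s+\langle b_{s'},z_{s'}-z_s\rangle\ge\beta\|z_{s'}-z_s\|^2+2\rho\|b_{s'}-b_s\|^2\qquad(s<s').\tag{10}$$
The proof below adapts smooth convex interpolation (cf. [14]) to a nested family of functions.

**Lemma 4.4 (the field).** *With each admissible curve one can associate a mapping $f:\mathbb R\times B_E\to\mathbb R\times E$, unchanged by increasing reparametrizations of the curve, such that:*

- **(a)** *$\|f\|\le9$ and $f(t_s,z_s)=(1,b_s)$;*
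- **(b)** *$\max\{\langle f(x),x-y\rangle,\langle f(y),y-x\rangle\}\gtrsim\beta\min\{1,\|x-y\|^2\}$;*
- **(c)** *if two admissible curves are at most $d$ apart for every $s$, their fields satisfy $\rho\|f(x)-\tilde f(x')\|^2\lesssim d+\|x-x'\|$.*

*Proof.* Put $p_s=z_s-\rho b_s$ and define
$$R_s(p)=-t_s-\tfrac\rho2\|b_s\|^2+\langle b_s,p-p_s\rangle+\tfrac\beta2\|p-p_s\|^2,$$
$$\Psi_s=\sup_{s'\ge s}R_{s'},\qquad\psi_s(z)=\min_p\Big\{\Psi_s(p)+\frac{\|z-p\|^2}{2\rho}\Big\}.$$
The function $\Psi_s$ is finite, $\beta$-strongly convex, and 8-Lipschitz on $3B_E$. Its Moreau envelope $\psi_s$ is $\beta/2$-strongly convex and has a $1/\rho$-Lipschitz gradient. For $z\in2B_E$ we have $\|\nabla\psi_s(z)\|\le8$, and the minimizing $p$ lies in $3B_E$. For such $z$, the function $s\mapsto\psi_s(z)$ is continuous and nonincreasing, with range $\mathbb R$.

For $x=(t,z)$ choose a *level* $s$ with $t+\psi_s(z)=0$, and put $f(x)=(1,\nabla\psi_s(z))$. Two ordered differentiable functions that agree at $z$ have the same gradient there. So $f(x)$ does not depend on the choice of level.

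(a) For $s<s'$, the difference $R_s(p_s)-R_{s'}(p_s)$ equals
$$t_{s'}-t_s+\langle b_{s'},z_{s'}-z_s\rangle-\tfrac\rho2\|b_{s'}-b_s\|^2-\tfrac\beta2\|p_{s'}-p_s\|^2,$$
which is nonnegative by (10). Thus $\Psi_s(p_s)=R_s(p_s)$ and $b_s\in\partial\Psi_s(p_s)$. It follows that $\psi_s(z_s)=-t_s$ and $\nabla\psi_s(z_s)=b_s$.

(b) Let $x=(t,z)$ and $y=(t',z')$ have levels $s\le s'$. Then $t+\psi_{s'}(z)\le0=t'+\psi_{s'}(z')$. Strong convexity gives
$$g:=\langle f(y),y-x\rangle\ge\tfrac\beta4\|z-z'\|^2 .$$
Also $|t-t'|\le g+8\|z-z'\|$. So either $g\ge1$ or $\|x-y\|^2\lesssim g/\beta$.

(c) We have $|\psi_s-\tilde\psi_s|\lesssim d$ on $2B_E$. Let $s$ be a level of $x=(t,z)$ for the first curve, and $s'$ a level of $x'=(t',z')$ for the second. By symmetry assume $s\le s'$, and put $D=\psi_s-\tilde\psi_{s'}$. Then $-D\lesssim d$ on $2B_E$, and
$$D(z)=t'-t+\tilde\psi_{s'}(z')-\tilde\psi_{s'}(z)\lesssim\|x-x'\|.$$
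The point $z-\rho\nabla D(z)$ lies in $2B_E$. Smoothness of $\psi_s$ and convexity of $\tilde\psi_{s'}$ give
$$D(z-\rho\nabla D(z))\le D(z)-\tfrac\rho2\|\nabla D(z)\|^2.$$
Hence $\rho\|\nabla D(z)\|^2\lesssim d+\|x-x'\|$. Finally, cocoercivity of the gradient gives $\rho\|\nabla\tilde\psi_{s'}(z)-\nabla\tilde\psi_{s'}(z')\|^2\le16\|z-z'\|$. These two bounds prove (c). □

*Proof of Theorem 4.1.*

*Step 1: the fields.* Let $\delta\in\{1,\frac12,\dots\}$ and $\delta/2\le|u|\le\delta$. Put $\theta=\arg u$ and $a=\delta-\big|4|u|-3\delta\big|$. Thus $0\le a\le\delta$, with $a=\delta$ on $\Gamma_\delta$ and $a=0$ on the boundary of the annulus. Define
$$t_s=\frac{4\delta^2(s-\theta)-a^2q(s)}{\ell^2},\qquad z_s=\frac{a\,w(s)}{\ell^{3/2}},\qquad b_s=\frac{i\,a\,w(s)}{\ell^{1/2}}.\tag{11}$$
For $\tau=s'-s>0$ and either choice $b=b_s$ or $b=b_{s'}$, Lemma 4.3 gives
$$t_{s'}-t_s+\langle b,z_{s'}-z_s\rangle=\frac{4\delta^2\tau+a^2\Omega(s,s')}{\ell^2}\ge\frac{a^2\min\{1,\tau\}^{2H}}{2\ell^2}.\tag{12}$$
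It also gives
$$\ell^{-2}\|b_{s'}-b_s\|^2=\|z_{s'}-z_s\|^2\lesssim a^2\ell^{-2}\min\{1,\tau\}^{2H}.$$
Hence the curve (11) and the reversed curve $s\mapsto(-t_{-s},z_{-s},-b_{-s})$ are admissible, with a small absolute constant $\beta$ and with $\rho=\beta/\ell^2$.

Let $f_1(u,\cdot)$ be the field of the first curve. Let $f_2(u,\cdot)$ be the field of the second, conjugated by the reflection $(t,z)\mapsto(-t,z)$. At the points $x_s=(t_s,z_s)$ we have
$$f_1(u,x_s)=-f_2(u,x_s)=(1,b_s).\tag{13}$$

Changing $\theta$ by $2\pi$ only reparametrizes the curves, so the fields are well defined. When $a=0$ they depend on neither $\delta$ nor $\theta$. We use these same fields for $u=0$ and for $|u|>1$.

For $u,u'$ in one annulus, choose arguments that differ by at most $\pi$. The corresponding curves (11) are then $O(|u-u'|)$ apart. In all other cases we compare through the common fields with $a=0$. Lemma 4.4 now provides absolute constants $c_1,c_2>0$ such that, for $j=1,2$ and $x,x',y\in C$,
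$$\|f_j(u,x)-f_j(u',x')\|^2\le c_1\ell^2(|u-u'|+\|x-x'\|),\tag{14}$$
$$\min\{\langle f_j(u,x),y-x\rangle,\langle f_j(u,y),x-y\rangle\}\le-c_2\|x-y\|^2.\tag{15}$$

*Step 2: the bifunction.* Put $M_0=c_1\ell^2/c_2$ and
$$F_j(u,x,y)=\sup_{u'\in\mathbb C,\ x'\in C}\big\{\langle f_j(u',x'),y-x\rangle-M_0(|u-u'|+\|x-x'\|)\big\}+\tfrac{c_2}4\|y-x\|^2 .$$
By (14) and the inequality $A\sqrt d-M_0d\le A^2/(4M_0)$,
$$0\le F_j(u,x,y)-\langle f_j(u,x),y-x\rangle\le\tfrac{c_2}2\|y-x\|^2.\tag{16}$$
Condition (i) holds with an absolute $L$, and (ii) holds with $M\lesssim\ell^2$. By (15) and (16), for $x\ne y$ the inequality $F_j(u,x,y)\ge0$ implies $F_j(u,y,x)\le-\frac{c_2}2\|x-y\|^2$. So (iii) holds with $\alpha=c_2/2$.

*Step 3: the solutions.* By (13) and (16), every point $x_s$ that lies in $C$ belongs to $S(u)$. In particular $0\in S(0)$.

Conversely, let $x=(t,z)\in C$ with $|t|<1$, and suppose that $x$ is not on the curve. By the intermediate value theorem there is $s$ with $\langle(1,b_s),x-x_s\rangle=0$. By (13) and Lemma 4.4(b),
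$$\langle f_j(u,x),x_s-x\rangle<0\qquad(j=1,2).$$
A short step from $x$ towards $x_s$ stays in $C$, and by (16) it makes both $F_j(u,x,\cdot)$ negative. Thus $x\notin S(u)$.

So, in the slab $|t|<1$, the set $S(u)$ coincides with the curve. For $u\in\Gamma_\delta$ and large $N$, the points $x_s$ with $\theta\le s\le\theta+1$ have norm at most $1/2$. By (7),
$$\|z_s-z_{s'}\|\ge\frac\delta{2\ell}|s-s'|^H\qquad(|s-s'|\le1).\tag{17}$$
This gives the dimension bound, and (a) is proved.

*Step 4: the selections.* Let $\xi(s)=(t_s,z_s)$ be the curve (11) with $a=\delta$ and $\theta=0$. It is proper, and it is injective by (12). So it is a homeomorphism onto its image. With $v=(4\delta^2/\ell^2,0)$ we have $\xi(s+2\pi)=\xi(s)+2\pi v$.

Regard the selection in (b) as a $2\pi$-periodic function $x(\theta)$, with $\|x(\theta_0)\|\le1/2$. Put $k=\lceil2\pi/h\rceil$, and suppose that
$$\|x(\theta)-x(\theta')\|<\frac\delta{2\ell}k^{-H}\quad\text{whenever }|\theta-\theta'|\le2\pi/k.\tag{18}$$

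Let $I\subset[\theta_0,\theta_0+2\pi]$ be the maximal interval starting at $\theta_0$ on which $x(\theta)$ stays in the slab $|t|<1$. By Step 3,
$$x(\theta)=\xi(\sigma(\theta))-\theta v\qquad(\theta\in I),$$
where $\sigma$ is continuous. By (17) and (18), $\sigma$ changes by less than $1/k$ on each subinterval of length at most $2\pi/k$. Hence $|\sigma(\theta)-\sigma(\theta_0)|<1$ on $I$.

The first coordinate of $x(\theta)$ therefore changes on $I$ by at most $(4(1+2\pi)+2)/\ell^2<1/4$. It follows that $I=[\theta_0,\theta_0+2\pi]$. But $x(\theta_0+2\pi)=x(\theta_0)$ forces $\sigma(\theta_0+2\pi)=\sigma(\theta_0)+2\pi$, a contradiction.

So (18) fails. Since $k\le8/h$ and $1/\ell=H/\log10$, this proves (b). □

We can now state the consequences of Theorem 4.1 announced in the Introduction.

**Corollary 4.2.**

- **(a)** *For every $\gamma>0$ there is a finite-dimensional problem with $m=2$, $U=\mathbb R^2$ and a fixed feasible set that satisfies (i)–(iii) and has $0\in S(0)$, but has no selection near $0$ with $x(0)=0$ that is Hölder of order $\gamma$.*
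- **(b)** *In Theorem 3.1(b), the bound $c/\log(2/h)$ cannot be replaced by a function of $\alpha$, $L$ and $h$ that is $o(1/\log(1/h))$ as $h\to0$. This remains so if only the case $p=p'$ is required.*

*Proof.* For (a), choose $N$ with $H<\gamma$. A continuous selection with $x(0)=0$ has norm at most $1/2$ on some small circle $\Gamma_\delta$. Let $h\to0$ in Theorem 4.1(b).

For (b), take $\delta=1$ and $h=1/N$ in Theorem 4.1. A continuous selection through a solution of norm at most $1/2$ on $\Gamma_1$ moves by at least a constant multiple of $1/\log N$ between two parameters with
$$M^4|u-u'|\lesssim(\log N)^8/N.$$
Let $N\to\infty$. □

**Remark 4.5.** The functions $F_j(u,x,\cdot)$ above are strictly convex. So if $F(u,x,y)\in-\mathcal K$ and $y\ne x$, then $F(u,x,\frac{x+y}2)\in-\operatorname{int}\mathcal K$. The weak and the efficient solutions considered in [3] therefore coincide for these problems. After a Lipschitz extension of $F$ to $U\times X\times X$, the examples satisfy every hypothesis of [3, Theorem 3.1], with domination given by Proposition 1.1(a). Repeating a component gives examples for every $m\ge2$.

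**Remark 4.6.** Corollary 4.2(b) lets $M$ grow like $(\log N)^2$. To keep $M$ bounded, replace $C$ by $\varepsilon C$ and $F$ by $\varepsilon^2F(u,x/\varepsilon,y/\varepsilon)$, with $\varepsilon=\ell^{-2}$. This shows that, for suitable fixed $\alpha$, $L$ and $M$, the best uniform modulus for two criteria lies between constant multiples of $(\log(1/h))^{-3}$ and $(\log(1/h))^{-1}$. We have not determined the exponent in this case. We also do not know whether the rate in Theorem 2.1 is optimal, or whether logarithmic selections always exist for $m\ge3$ and several parameters.
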